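# Smoothed Sensitivity Alignment: Penalty Bounds for Randomly Perturbed Optimization Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained optimization layer can be differentiated through its last augmented Lagrangian subproblem with an error of order $1/\rho$. The hidden constant depends on the inverse KKT matrix, so this estimate does not say how large the penalty $\rho$ must be. We bound that inverse when the linear cost and the constraint levels carry independent Laplace noise of scale $\sigma$.

Consider any $C^2$ program in $n$ variables, possibly nonconvex, and its KKT points of primal-dual $\ell^1$ norm at most $R$. Summed over saddle points of the augmented Lagrangian with penalty $\rho_0$ and at most $k$ active constraints, the expected norm of the inverse is at most $e(R/\sigma+4k\rho_0)$. This is sharp up to an absolute constant when $R\ge20k\sigma$. Summed over all the KKT points, it is at most $35n^2\mathcal NR/\sigma$, where $\mathcal N$ counts stationary points of quadratic penalty functions. Neither bound assumes a constraint qualification or a bound on any derivative.

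For strongly convex, strictly feasible problems with inequality constraints, small noise in the constraints suffices, and their number enters only logarithmically. For quadratic programs of this kind we also obtain an explicit matrix-free complexity bound. Noise in the cost alone does not suffice: the required penalty can then be exponential in the dimension.

## 1 Introduction

Optimization layers let a learning system plan under hard constraints. On small processors, storing and factorizing their KKT matrices is expensive. The solver `lapanda` (Chen et al., 2026) avoids this cost. It runs the augmented Lagrangian method (ALM) and differentiates the last subproblem by conjugate gradients (CG), with the multiplier held fixed. Its sensitivity error is $O(1/\rho)$ under linear independence of the active constraints (LICQ), second-order sufficiency (SOSC), and strict complementarity.

Two questions remain. First, these assumptions are qualitative, and a problem that satisfies them can still need an enormous penalty. Second, the running time of a matrix-free method depends on the same uncontrolled constants. We address both questions through smoothed analysis, in which an arbitrary problem is slightly perturbed at random. Only the linear cost and the constraint levels are perturbed, so sparsity and derivative operators are preserved. All guarantees concern the perturbed problem. Our contributions are the following.

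- **Conditioning of Nonconvex Layers.** We bound the expected inverse KKT matrix at solutions of bounded size, for every $C^2$ program. At global saddle points the bound has no dependence on the number of local minima. At arbitrary KKT points it is linear in a count of stationary points. Both bounds give an explicit penalty for a prescribed sensitivity error.
- **Horizon-Insensitive Penalties.** For strongly convex, strictly feasible problems, one explicit penalty scale controls both the backward error and the linear convergence of ALM from a zero multiplier.
- **Matrix-Free Complexity.** For quadratic programs in this class, we identify the active set and solve the original adjoint KKT system in linear memory. For accuracy $\alpha$, the number of constraint-Jacobian products in the backward pass grows only as $\sqrt{\log(1/\alpha)}$.
- **Lower Bounds.** We give matching examples for the saddle-point bound and for the dependence on the count. We nearly match the backward complexity for unpreconditioned Krylov methods. A Klee–Minty cube shows that constraint noise cannot be replaced by cost noise.

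The main idea is a change of variables. Each KKT point is also a stationary point of a penalty function with slightly shifted data. The shift barely changes the noise density, while its Jacobian determinant detects ill-conditioning. Since total probability is one, large determinants must be rare.

## 2 Related Work

Existing error bounds for differentiable solvers assume regularity. Chen et al. (2026) treat nonconvex programs, and Linghu et al. (2026) analyze a penalty backward pass for quadratic programs. Both estimates involve the inverse KKT matrix. Zuliani et al. (2025) regularize degenerate programs under a constant-rank condition, and Jiang et al. (2026) examine the role of regularity assumptions in bilevel optimization. The horizon-uniform sensitivity bounds of Shin et al. (2022) assume uniform LICQ and second-order conditions.

Spingarn and Rockafellar (1979) showed that sufficiently smooth programs are regular after almost every perturbation of the kind used here, without a bound on the constants. Smoothed analysis (Spielman and Teng, 2004) gives such bounds for linear programs when the matrix is also perturbed (Dunagan et al., 2011). Algebraic degree bounds give them for many other problems (Bürgisser and Cucker, 2013). First-order methods have been analyzed on perturbed matrix games (Anagnostides and Sandholm, 2024) and random linear programs (Xiong, 2025). Table 1 compares the closest results.

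Several ingredients come from earlier work. Exponential perturbations of constraint levels appear in simplex analyses (Kelner and Spielman, 2006; Bach et al., 2025). Comparing noise densities and Jacobian determinants is the method behind objective perturbation in differential privacy (Chaudhuri et al., 2011). We parametrize KKT points by the normal map of Robinson (1992). Lemma 2 is a continuous analogue of isolation arguments (Beier and Vöcking, 2006), and Lemma 3 treats small eigenvalues separately, following Axelsson and Lindskog (1986).

**Table 1.** Guarantees on conditioning.

| Result | Problem class | Random data | Conclusion |
|---|---|---|---|
| Chen et al. | Regular nonlinear programs | None | $O(1/\rho)$ error, instance-dependent constant |
| Spingarn–Rockafellar | Smooth nonlinear programs | Cost, levels | Regularity almost surely |
| Dunagan et al. | Linear programs | Matrix, cost, levels | Expected log condition number |
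| This paper | $C^2$ programs, bounded KKT points | Cost, levels | Expected inverse KKT norm |

## 3 Problem Formulation

Fix a parameter $\theta$ and consider

$$
\min_{u\in\mathbf U}\ \ell(u,\theta)-p^\top u\qquad\text{s.t.}\qquad G(u,\theta)-b\in\mathcal D:=\{0\}^{n_c}\times\mathbb R_-^{n_h}. \tag{P}
$$

Here $\mathbf U\subseteq\mathbb R^n$ is a closed, possibly unbounded box with nonempty interior, $m=n_c+n_h$, and $\ell,G$ are $C^2$. The entries of $\omega=(p,b)$ are independent with density $e^{-|t|/\sigma}/(2\sigma)$. Their joint density $\varphi$ satisfies

$$
\varphi(\omega)\le e^{\|\omega-\omega'\|_1/\sigma}\varphi(\omega'). \tag{1}
$$

Unmarked norms are Euclidean or spectral, and $\|x\|_M^2=x^\top Mx$. We usually omit $\theta$.

At a KKT point $(u,\lambda)$, let $F$ index the coordinates of $u$ that are not at a bound. Let $I$ index the equalities and the inequalities with positive multiplier. Define

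$$
H=\big[\nabla^2_{uu}(\ell+\lambda^\top G)\big]_{FF},\qquad A=[\nabla_uG]_{IF},\qquad
K=\begin{bmatrix}H&A^\top\\A&0\end{bmatrix},\qquad
K_\rho=\begin{bmatrix}H&A^\top\\A&-\rho^{-1}\mathrm{Id}\end{bmatrix}.
$$

The point is *regular* if $K$ is nonsingular and strict complementarity holds for the inequalities and bounds. A regular local minimizer satisfies LICQ and SOSC.

Put $B=[\nabla^2_{u\theta}(\ell+\lambda^\top G)]_F$ and $D=\nabla_\theta G_I$. The exact sensitivity of $(u_F,\lambda_I)$ and its finite-penalty approximation are

$$
d=-K^{-1}\begin{bmatrix}B\\D\end{bmatrix},\qquad d_\rho=-K_\rho^{-1}\begin{bmatrix}B\\D\end{bmatrix}. \tag{2}
$$

We write $D_\theta u$ and $D_\theta u_\rho$ for their primal blocks. The ***backward pass*** of `lapanda` uses $d_\rho$ once its ***forward pass*** has converged.

**Optimal control problems.** Eliminating the states by single shooting puts a finite-horizon control problem in the form (P). The vector $b$ then assigns a small random margin to each path constraint. The dynamics are unchanged.

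## 4 Smoothed Sensitivity Alignment

Section 4.1 treats general programs. Section 4.2 treats convex programs, where we also control the forward pass.

### 4.1 Nonconvex Layers: Conditioning and Backward Error

For $\rho_0\ge0$, call a KKT point a *$\rho_0$-saddle* (Rockafellar, 1974) if, for all $u'\in\mathbf U$ and $z'\in\mathcal D$,

$$
\ell(u')-p^\top u'+\lambda^\top s+\frac{\rho_0}2\|s\|^2\ \ge\ \ell(u)-p^\top u,\qquad s:=G(u')-b-z'. \tag{3}
$$

Fix $R>0$ and an integer $k\ge1$. Let $\mathcal S_{\rm all}$ be the set of KKT points with $\|u\|_1+\|\lambda\|_1\le R$. Let $\mathcal S_{\rm sad}\subseteq\mathcal S_{\rm all}$ consist of the $\rho_0$-saddles with $|I|\le k$. These random sets may be empty.

Introduce the penalty functions

$$
Q^\pm_\varepsilon(u;\omega)=\ell(u)-p^\top u\pm\frac\varepsilon2\|u\|^2+\frac1{2\varepsilon}\operatorname{dist}^2(G(u)-b,\mathcal D).
$$

Let $\mathcal N$ be the supremum, over $0<\varepsilon\le\sigma/R$, of the expected number of stationary points of $Q^-_\varepsilon(\cdot;\omega)$ on $\mathbf U$.

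**Theorem 1 (Smoothed conditioning).** *Almost surely, every KKT point of (P) is regular. Moreover, with $\chi:=R/\sigma+4k\rho_0$,*

$$
\text{(i)}\quad\mathbb E\sum_{\mathcal S_{\rm sad}}\|K^{-1}\|_{\rm Fro}\le e\chi,
\qquad\qquad
\text{(ii)}\quad\mathbb E\sum_{\mathcal S_{\rm all}}\|K^{-1}\|_{\rm Fro}\le35\,n^2\mathcal N\,\frac R\sigma .
$$

*Proof.* See Appendices A.1 and A.2. ∎

**Theorem 2 (Sensitivity alignment).** *Let $(\mathcal S,C)$ be either $(\mathcal S_{\rm sad},e\chi)$ or $(\mathcal S_{\rm all},35n^2\mathcal NR/\sigma)$. Let $\alpha,\delta\in(0,1)$ and*

$$
\rho\ge\frac{2C}{\alpha\delta}.
$$

*With probability at least $1-\delta$, at every point of $\mathcal S$ the matrix $K_\rho$ is nonsingular and*

$$
\|(d_\rho-d)\xi\|\le\alpha\|d\xi\|\qquad\text{for every parameter direction }\xi.
$$

*On the same event, $H+\rho A^\top A\succ0$ at every local minimizer in $\mathcal S$, so CG applies.*

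*Proof.* See Appendix A.3. ∎

**Remark 1 (Which bound applies).** Every KKT point of a convex program is a $0$-saddle. For a nonconvex program, suppose ALM minimizes its subproblems globally, keeps its penalty at most $\rho_0$, and converges. Passing to the limit then gives (3). Thus bound (i) controls the backward pass by the penalty that the forward pass needed. Bound (ii) covers whichever point of $\mathcal S_{\rm all}$ a local solver returns, but $\mathcal N$ can be very large.

### 4.2 Convex Layers: Forward Convergence and Matrix-Free Differentiation

In this subsection $p=0$ and only $b$ is random.

**Assumption 1.**

- **A1.** $\mathbf U=\mathbb R^n$, all constraints are inequalities, $\ell$ is strongly convex, and each $G_i$ is convex. Any variable bounds are included in $G$.
- **A2.** There are $\bar u$ and $\gamma,\Lambda>0$ such that $G_i(\bar u)\le-2\gamma$ for all $i$, and
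$$\ell(\bar u)-\min\{\ell(u):G_i(u)\le\gamma\text{ for all }i\}\le\gamma\Lambda .$$

For a fixed penalty and $\lambda_0=0$, the ALM iteration is

$$
u_{r+1}=\operatorname*{argmin}_u\ \ell(u)+\frac1{2\rho}\big\|(\lambda_r+\rho(G(u)-b))_+\big\|^2,\qquad
\lambda_{r+1}=(\lambda_r+\rho(G(u_{r+1})-b))_+ . \tag{4}
$$

At the solution, write $\Sigma=AH^{-1}A^\top$.

**Theorem 3 (One penalty scale for both passes).** *Suppose Assumption 1 holds. Let $0<\delta<1/4$, $\sigma\le\gamma/\log(m/\delta)$, and $\Gamma:=\Lambda/(\delta\sigma)$. With probability at least $1-3\delta$, there is a unique KKT point $(u^\star,\lambda^\star)$, it is regular, and:*

*(i) $\operatorname{tr}\Sigma^{-1}\le e\Gamma$.*

*(ii) For every $\rho>0$ and every direction $\xi$,*
$$
\|(D_\theta u_\rho-D_\theta u)\xi\|_H\le\frac{e\Gamma}\rho\,\|(D_\theta u+H^{-1}B)\xi\|_H .
$$

*(iii) For $\rho\ge12\Gamma$, iteration (4) satisfies $\|\lambda_r-\lambda^\star\|\le4^{-r}\Lambda$.*

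*Proof.* See Appendix A.4. ∎

**Remark 2 (Long horizons).** Consider linear dynamics, convex constraints, and nonnegative convex stage costs that are strongly convex in the control. Suppose one infinite control sequence has total cost $\bar V$ and constraint margin $2\gamma$. Then $\Lambda=\bar V/\gamma$ works for every horizon, even for unstable dynamics. The horizon enters Theorem 3 only through $\log(m/\delta)$.

Now let $\ell$ be quadratic and $G$ affine, normalized so that

$$
\mathrm{Id}\preceq H\preceq\kappa\,\mathrm{Id},\qquad\|\nabla_uG\|\le1,\qquad\Lambda\ge\gamma. \tag{5}
$$

Here $\sigma$, $\gamma$ and $\Lambda$ refer to the normalized problem. For an incoming gradient $v$, the exact backward pass returns $-B^\top q-D^\top w$, where

$$
Hq+A^\top w=v,\qquad Aq=0. \tag{6}
$$

> **Algorithm 1: Matrix-free solution and differentiation**
> 1. Run (4) from $u_0=\bar u$ with $\rho=12\Gamma$. Solve the subproblems inexactly by warm-started accelerated gradient descent.
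> 2. Take $I$ to be the support of the last multiplier.
> 3. Let $W$ be a Chebyshev polynomial in $H$ approximating $H^{-1}$. Apply CG to $AWA^\top\hat w=AWv$, starting from zero.
> 4. Return $\hat w$ and $\hat q=W(v-A^\top\hat w)$.

**Theorem 4 (Matrix-free complexity).** *Suppose the quadratic program satisfies (5) and the hypotheses of Theorem 3. Let $0<\alpha\le1/2$. With probability at least $1-4\delta$, Algorithm 1 achieves the following in exact arithmetic while storing $O(n+m)$ numbers.*

*(i) It finds the exact active set, and finds $u^\star,\lambda^\star$ to within $\alpha\Lambda$, using*
$$
O\big(\sqrt{\kappa+\Gamma}\,\log(\kappa+\Gamma)\log(m\Gamma/\alpha)\big)
$$
*Hessian and constraint-Jacobian products.*

*(ii) For any $v$, it attains $\|\hat q-q\|_H+\|\hat w-w\|_\Sigma\le\alpha\|v\|$ after*
$$
O\big(\sqrt{\Gamma\log(1/\alpha)}\big)
$$
*CG steps. Each step uses one product with $A$, one with $A^\top$, and $O(\sqrt\kappa\log(1/\alpha))$ with $H$.*

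*Proof.* See Appendix A.5. ∎

The usual condition-number estimate gives $\sqrt\Gamma\log(1/\alpha)$ steps. The improvement comes from controlling the whole trace of $\Sigma^{-1}$.

## 5 Lower Bounds

**Theorem 5 (Sharpness and necessity of constraint noise).**

*(i) Let $R\ge20k\sigma$. There is a program for which, with probability at least $1/4$, some point of $\mathcal S_{\rm sad}$ has $\|K^{-1}\|\ge\chi/10$. For every $\rho>\rho_0$, its relative sensitivity error in some direction is at least $\chi/(\chi+10\rho)$.*

*(ii) Let $R\ge20\sigma$ and $M\ge1$. There is a program with $n=m=1$ and $\mathcal N\le M+3$ for which $\mathbb E\sum_{\mathcal S_{\rm all}}\|K^{-1}\|\ge cMR/\sigma$, where $c>0$ is absolute.*

*(iii) Let $N\ge6$ be an integer, $\log N\le s\le N/2$, and $0<\delta<1/4$. There are a vector $v$ and a program as in Theorem 4 with*
$$
H=\mathrm{Id},\qquad m=2N+2,\qquad\Gamma=\frac{48N^2\log(m/\delta)}{\delta s},
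$$
*such that, with probability at least $1-\delta$, every polynomial $f$ of degree at most $N$ satisfies $\|f(A^\top A)v-q\|\ge e^{-4s}\|v\|$.*

*(iv) For every $N\ge1$ there is a quadratic program in $N+1$ variables, with identity Hessian and a cost parameter $\theta$ uniform on $[-5/4,-3/4]^N$, that satisfies Assumption 1 with $\gamma=1$ and $\Lambda=9N$. For $b=0$, its solution is almost surely regular and has $\|\lambda\|_1=2N$. Yet, with probability at least $7/8$,*
$$
D_\theta u=0\qquad\text{and}\qquad\|D_\theta u_\rho\|\ge\tfrac13\quad\text{for all }0<\rho\le(9/4)^{N-1}.
$$

*Proof.* See Appendix A.6. ∎

Part (iii) covers unpreconditioned CG on $H+\rho A^\top A$ for any $\rho$, as well as MINRES on $K$, both started from zero. For fixed $\delta$ and the stated range of accuracies, it matches the step count in Theorem 4(ii) up to $O(\sqrt{\log m})$.

In part (iv), the regularity assumptions of Chen et al. (2026) hold almost surely, but the necessary penalty is exponential. With constraint noise, Theorem 3 reduces the penalty scale to $O(N/(\delta\sigma))$.

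## 6 Conclusion

We replaced the unknown constant in sensitivity alignment by explicit bounds for randomly perturbed programs. At saddle points of bounded size, the penalty scale is $R/\sigma+k\rho_0$. For strongly convex, strictly feasible programs, the same approach controls the forward pass, and for quadratic programs it yields a matrix-free complexity bound.

**Limitations and future work.** First, we differentiate the perturbed problem and do not claim that its derivative is close to that of the unperturbed one. Second, we do not prove that a nonconvex program has a saddle at a moderate $\rho_0$, or that $\mathcal N$ is small. Whether bounds on higher derivatives can replace these quantities at global minimizers remains open here. Third, Theorem 4 is restricted to quadratic programs and exact arithmetic, and uses accelerated gradient descent in place of the `PANDA` inner solver. Finally, Theorem 5(iii) does not exclude faster preconditioned methods.

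# Appendix

## A Theoretical Details

We use two standard facts. The first is the *area formula* (Evans and Gariepy, 1992). A locally Lipschitz map $T$ from a Euclidean space to itself sends null sets to null sets, and for Borel $f\ge0$,

$$
\int f(y)\,|\det DT(y)|\,dy=\int\sum_{y:\,T(y)=\omega}f(y)\,d\omega .
$$

The second concerns interpolation. Let $t_0<\dots<t_N$ be the extreme points of the Chebyshev polynomial $T_N$ transplanted to an interval in $[0,\infty)$. Call the transplanted polynomial $\widetilde T_N$, and let $L_i$ be the Lagrange basis at these points. Then

$$
\sum_i|L_i^{(j)}(0)|=|\widetilde T_N^{(j)}(0)|\qquad(j\ge0). \tag{7}
$$

Indeed, all roots of $L_i$ are nonnegative, so $L_i^{(j)}(0)$ alternates weakly in sign with $i$. The values $\widetilde T_N(t_i)=\pm1$ alternate as well.

### A.1 A Change of Variables

For $y=(y^u,y^\lambda)\in\mathbb R^{n+m}$, set

$$
u=\Pi_{\mathbf U}(y^u),\qquad\zeta=y^u-u,\qquad z=\Pi_{\mathcal D}(y^\lambda),\qquad\lambda=y^\lambda-z .
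$$

This parametrizes bijectively all tuples in which $\zeta$ is normal to $\mathbf U$ at $u$ and $\lambda$ is normal to $\mathcal D$ at $z$. Define

$$
\Omega(y)=\big(\nabla\ell(u)+\nabla G(u)^\top\lambda+\zeta,\ \ G(u)-z\big),\qquad
\Omega^\pm_\varepsilon(y)=\Omega(y)+\varepsilon(\pm u,-\lambda).
$$

The solutions of $\Omega(y)=\omega$ correspond bijectively to the KKT points of (P).

If $\Omega^\pm_\varepsilon(y)=\omega'=(p',b')$, then $G(u)-b'=z+\varepsilon\lambda$. Hence $z=\Pi_{\mathcal D}(G(u)-b')$. The first block of the equation now says that $u$ is stationary for $Q^\pm_\varepsilon(\cdot;\omega')$ on $\mathbf U$. Moreover, $u$ and $\omega'$ determine $y$.

These maps are locally Lipschitz. Remove the finitely many hyperplanes on which a coordinate of $y^u$ equals a bound or an inequality coordinate of $y^\lambda$ is zero. On the remainder, the maps are $C^1$ and strict complementarity holds. The Jacobian columns indexed by $F^c$ and $I^c$ are signed unit vectors. Expanding along them gives

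$$
|\det D\Omega|=|\det K|,\qquad|\det D\Omega^\pm_\varepsilon|=|\det K^\pm_\varepsilon|,\qquad
K^\pm_\varepsilon:=K+\varepsilon\operatorname{diag}(\pm\mathrm{Id},-\mathrm{Id}).
$$

By the area formula, the images under $\Omega$ of the hyperplanes and of $\{\det K=0\}$ are null. Thus every KKT point is regular almost surely.

**Lemma 1.** *Let $Y$ be a Borel set of regular points $y$ with $\|u\|_1+\|\lambda\|_1\le R$. Then*

$$
\mathbb E\sum_{y\in Y:\,\Omega(y)=\omega}\left|\frac{\det K^\pm_\varepsilon}{\det K}\right|
\le e^{\varepsilon R/\sigma}\ \mathbb E\,\#\{y\in Y:\Omega^\pm_\varepsilon(y)=\omega\}.
$$

*Proof.* By the area formula for $\Omega$, the left side equals $\int_Y|\det K^\pm_\varepsilon|\,\varphi(\Omega(y))\,dy$. By (1), this is at most

$$
e^{\varepsilon R/\sigma}\int_Y|\det K^\pm_\varepsilon|\,\varphi(\Omega^\pm_\varepsilon(y))\,dy .
$$

Now apply the area formula for $\Omega^\pm_\varepsilon$. ∎

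### A.2 Proof of Theorem 1

**Claim (i).** Set $\varepsilon=1/\chi$, so that $2\varepsilon\rho_0\le1/2$. Let $Y$ consist of the regular $y$ that represent a point of $\mathcal S_{\rm sad}$ for the data $\Omega(y)$. This set is Borel because (3) is a closed condition.

We first show that $\Omega^+_\varepsilon$ is injective on $Y$. Let $y\in Y$, $\Omega(y)=(p,b)$, and $\omega'=(p+\varepsilon u,b-\varepsilon\lambda)$. With $s$ as in (3), expanding the squares gives

$$
Q^+_\varepsilon(u';\omega')=\min_{z'\in\mathcal D}\Big\{\ell(u')-p^\top u'+\lambda^\top s+\frac{\|s\|^2}{2\varepsilon}\Big\}+\frac\varepsilon2\|u'-u\|^2+\text{const}.
$$

Since $1/\varepsilon\ge\rho_0$, inequality (3) shows that $u$ is the unique global minimizer on $\mathbf U$. Hence $\omega'$ determines $y$, and the count in Lemma 1 is at most one.

Next we bound the determinant ratio from below. In (3), take $u'$ near $u$ on the same face of $\mathbf U$. Take $z'_I=0$ and $z'_i=G_i(u')-b_i$ for $i\notin I$. The second-order necessary condition gives $H+\rho_0A^\top A\succeq0$. Let

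$$
X=\begin{bmatrix}H&A^\top\\-A&0\end{bmatrix}^{-1},\qquad P=\operatorname{diag}(0,\mathrm{Id}).
$$

Then $\|X\|_{\rm Fro}=\|K^{-1}\|_{\rm Fro}$ and $\det K^+_\varepsilon/\det K=\det(\mathrm{Id}+\varepsilon X)$. If $X\xi=(x_1,x_2)$, then

$$
\xi^\top X\xi=x_1^\top Hx_1\ge-\rho_0\|Ax_1\|^2=-\rho_0\|P\xi\|^2 .
$$

Put $\Delta=\mathrm{Id}-2\varepsilon\rho_0P$, so that $0\prec\Delta\preceq\mathrm{Id}$. The last inequality gives

$$
(\mathrm{Id}+\varepsilon X)^\top(\mathrm{Id}+\varepsilon X)\succeq\Delta+\varepsilon^2X^\top X .
$$

Taking determinants and using $\Delta^{-1}\succeq\mathrm{Id}$,

$$
\det(\mathrm{Id}+\varepsilon X)^2\ge\det\Delta\cdot\det(\mathrm{Id}+\varepsilon^2X\Delta^{-1}X^\top)\ge(1-2\varepsilon\rho_0)^k\,\varepsilon^2\|X\|_{\rm Fro}^2 .
$$

Since $1-t\ge e^{-2t}$ on $[0,1/2]$, Lemma 1 yields

$$
\mathbb E\sum_{\mathcal S_{\rm sad}}\|K^{-1}\|_{\rm Fro}\le\varepsilon^{-1}\exp(\varepsilon R/\sigma+2\varepsilon k\rho_0)\le e\chi .
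$$

**Claim (ii).** To each regular point associate the polynomial

$$
f(\varepsilon)=\frac{\det K^-_\varepsilon}{\det K}=\det(\mathrm{Id}-\varepsilon K^{-1}).
$$

Its degree is at most $N:=2n$, since $|I|\le|F|\le n$. For $0<\varepsilon\le\sigma/R$, Lemma 1 and the correspondence with stationary points give

$$
\mathbb E\sum_{\mathcal S_{\rm all}}|f(\varepsilon)|\le e\mathcal N .
$$

By Fatou's lemma this also holds at $\varepsilon=0$, where it says $\mathbb E\,\#\mathcal S_{\rm all}\le e\mathcal N$.

Interpolate $f$ at the Chebyshev extreme points of $[0,\sigma/R]$, and put $a=N^2R/\sigma$. Using (7), $T_N'(1)=N^2$, and $T_N''(1)\le N^4/3$, we get

$$
\mathbb E\sum|f'(0)|\le2a\,e\mathcal N,\qquad\mathbb E\sum|f''(0)|\le\tfrac43a^2\,e\mathcal N .
$$

Because $K$ is symmetric, $\|K^{-1}\|_{\rm Fro}^2=f'(0)^2-f''(0)$. Hence

$$
\|K^{-1}\|_{\rm Fro}\le|f'(0)|+\frac a2+\frac{|f''(0)|}{2a}.
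$$

The expected sum is therefore at most $\frac{19}6ae\mathcal N\le35n^2\mathcal NR/\sigma$. ∎

### A.3 Proof of Theorem 2

By Markov's inequality, with probability at least $1-\delta$ every point of $\mathcal S$ has $\|K^{-1}\|\le C/\delta\le\alpha\rho/2$. Then $E:=K^{-1}P/\rho$ has norm at most $\alpha/2$, and $K_\rho=K(\mathrm{Id}-E)$. Thus $K_\rho$ is nonsingular and

$$
d_\rho-d=(\mathrm{Id}-E)^{-1}E\,d,\qquad\|(\mathrm{Id}-E)^{-1}E\|\le\alpha .
$$

The same argument shows that $K_{\rho'}$, and hence its Schur complement $H+\rho'A^\top A$, is nonsingular for every $\rho'\ge\rho$. At a regular local minimizer, $H$ is positive definite on $\ker A$. The Schur complement is then positive definite for large $\rho'$, and by continuity for $\rho'=\rho$. ∎

### A.4 Proof of Theorem 3

The event $\mathcal E=\{\|b\|_\infty\le\gamma\}$ fails with probability at most $me^{-\gamma/\sigma}\le\delta$. For $\lambda\ge0$, define the dual function

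$$
g_b(\lambda)=\min_u\{\ell(u)+\lambda^\top(G(u)-b)\}=g_0(\lambda)-b^\top\lambda ,
$$

and let $u(\lambda)$ be the minimizer. On $\mathcal E$, Slater's condition gives a KKT point and strong duality, with optimal value $g^\star$. Since $g_b(\lambda)\le\ell(\bar u)-\gamma\|\lambda\|_1$, condition A2 gives

$$
\|\lambda\|_1\le\Lambda+\frac{g^\star-g_b(\lambda)}\gamma\qquad(\lambda\ge0). \tag{8}
$$

In particular, optimal multipliers have $\ell^1$ norm at most $\Lambda$.

**Claim (i).** We repeat Appendix A.1 in $\mathbb R^m$. Set $\lambda=y_+$, $z=y-\lambda$, and

$$
\Omega(y)=G(u(\lambda))-z,\qquad\Omega_\varepsilon(y)=\Omega(y)-\varepsilon\lambda .
$$

By strong convexity and the implicit function theorem, both maps are locally Lipschitz, and $C^1$ off the coordinate hyperplanes. Their absolute Jacobian determinants are $\det\Sigma$ and $\det(\Sigma+\varepsilon\mathrm{Id})$. As before, KKT points are almost surely regular. Strong convexity and LICQ then give uniqueness.

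If $\Omega_\varepsilon(y)=b'$, then $u(\lambda)$ is the unique minimizer of $\ell+\|(G-b')_+\|^2/(2\varepsilon)$, and it determines $y$. So $\Omega_\varepsilon$ is injective. The proof of Lemma 1 with $\varepsilon=\sigma/\Lambda$ gives

$$
\varepsilon\,\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}\Sigma^{-1}\big]\le\mathbb E\big[\mathbf 1_{\mathcal E}\det(\mathrm{Id}+\varepsilon\Sigma^{-1})\big]\le e .
$$

Markov's inequality proves (i) outside a further event of probability $\delta$.

**Claim (ii).** Let $\dot\lambda$ and $\dot\lambda_\rho$ be the dual blocks of $d\xi$ and $d_\rho\xi$. Eliminating the primal blocks in (2) gives $\Sigma\dot\lambda=(\Sigma+\rho^{-1}\mathrm{Id})\dot\lambda_\rho$. Hence

$$
(D_\theta u_\rho-D_\theta u)\xi=H^{-1}A^\top(\mathrm{Id}+\rho\Sigma)^{-1}\dot\lambda .
$$

Its $H$-norm is at most $\rho^{-1}\|\Sigma^{-1}\|\,\|\dot\lambda\|_\Sigma$. Finally, $\|\Sigma^{-1}\|\le e\Gamma$ by (i), and $\|\dot\lambda\|_\Sigma=\|(D_\theta u+H^{-1}B)\xi\|_H$.

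**Claim (iii).** We need growth of the dual function on the whole set $\mathcal M=\{\lambda\ge0:\|\lambda\|_1\le2\Lambda\}$.

**Lemma 2.** *Let $\eta>0$. With probability at least $e^{-2\eta\Lambda/\sigma}$, there is $\lambda_b\in\mathcal M$ such that*

$$
g_b(\lambda)\le g_b(\lambda_b)-\frac\eta2\|\lambda-\lambda_b\|^2\qquad\text{for all }\lambda\in\mathcal M. \tag{9}
$$

*Proof.* The set $\mathcal G$ of such $b$ is closed, and $\lambda_b$ is unique. Adding (9) for two points $b,b'\in\mathcal G$ gives

$$
(b-b')^\top(\lambda_b-\lambda_{b'})\le-\eta\|\lambda_b-\lambda_{b'}\|^2 .
$$

Hence $T(b)=b+\eta\lambda_b$ is 1-Lipschitz on $\mathcal G$.

The map $T$ is also onto $\mathbb R^m$. Given $c$, choose $\tilde\lambda$ maximizing $g_c(\lambda)+\frac\eta2\|\lambda\|^2$ on $\mathcal M$. Expanding the square shows that $b=c-\eta\tilde\lambda$ satisfies (9) with $\lambda_b=\tilde\lambda$.

A 1-Lipschitz map does not increase volume. Therefore, by (1),

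$$
1=\int\varphi(c)\,dc\le\int_{\mathcal G}\varphi(T(b))\,db\le e^{2\eta\Lambda/\sigma}\,\mathbb P(\mathcal G).\qquad∎
$$

Take $\eta=1/(2\Gamma)$. Then (9) fails with probability at most $\delta$. When it holds on $\mathcal E$, we have $\lambda_b=\lambda^\star$.

By Rockafellar (1976), the exact update $\lambda^+$ of $\lambda$ in (4) maximizes $g_b(\cdot)-\|\cdot-\lambda\|^2/(2\rho)$ over the nonnegative orthant. Suppose $\|\lambda-\lambda^\star\|\le\Lambda$. Comparison with $\lambda^\star$, together with $\sigma\le\gamma$, gives

$$
g^\star-g_b(\lambda^+)\le\frac{\Lambda^2}{2\rho}\le\gamma\Lambda .
$$

Thus $\lambda^+\in\mathcal M$ by (8). Now (9) and the optimality condition for $\lambda^+$ yield

$$
\frac\eta2\|\lambda^+-\lambda^\star\|^2\le g^\star-g_b(\lambda^+)\le\frac1\rho(\lambda^+-\lambda)^\top(\lambda^\star-\lambda^+).
$$

Rearranging and applying the Cauchy–Schwarz inequality,

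$$
\|\lambda^+-\lambda^\star\|\le\frac{\|\lambda-\lambda^\star\|}{1+\rho\eta/2}\le\frac14\|\lambda-\lambda^\star\|. \tag{10}
$$

Induction from $\lambda_0=0$ proves (iii). ∎

### A.5 Proof of Theorem 4

We work on the event constructed in Appendix A.4.

**Claim (i).** Let $\hat u_{r+1}$ be the exact minimizer of subproblem $r$. Require

$$
\|u_{r+1}-\hat u_{r+1}\|\le\frac{2^{-r}\Lambda}{4\rho}.
$$

The multiplier then differs from its exact update $\lambda_r^+$ by at most $2^{-r}\Lambda/4$. Also $\hat u_{r+1}=u(\lambda_r^+)$, and $u(\cdot)$ is 1-Lipschitz by (5). Induction using (10) gives

$$
\|\lambda_r-\lambda^\star\|\le2^{-r}\Lambda,\qquad\|u_{r+1}-u^\star\|\le2^{-r-1}\Lambda .
$$

Strong convexity gives $\|\bar u-u^\star\|\le\sqrt{2\gamma\Lambda}\le\sqrt2\Lambda$. Each inner solve thus starts within $2^{1-r}\Lambda$ of its minimizer, and it suffices to reduce this distance by a factor $8\rho$. The subproblem is 1-strongly convex with a $(\kappa+\rho)$-Lipschitz gradient. Accelerated gradient descent therefore needs $O(\sqrt{\kappa+\rho}\log(\kappa+\rho))$ steps (Nesterov, 2004).

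It remains to identify the active set. Let $u^{(i)}$ solve the problem with constraint $i$ deleted, so that $u^{(i)}$ is independent of $b_i$. The point $u^\star$ minimizes $\ell+\lambda_i^\star G_i$ subject to the remaining constraints. Hence $\|u^\star-u^{(i)}\|\le\lambda_i^\star$. By complementarity,

$$
|b_i-G_i(u^{(i)})|\le\max\{\lambda_i^\star,\ b_i-G_i(u^\star)\}.
$$

The density of $b_i$ is at most $1/(2\sigma)$. Outside a further event of probability $\delta$, the right side therefore exceeds $\delta\sigma/m$ for every $i$.

The quantity $\lambda_{r,i}+\rho(G_i(u_{r+1})-b_i)$ lies within $(1+\rho)2^{-r}\Lambda$ of its value at the solution. It has the correct sign once $2^r\ge(1+\rho)m\Gamma$. Thus $O(\log(m\Gamma/\alpha))$ outer iterations suffice.

**Claim (ii).** We use the following approximation result.

**Lemma 3.** *Let $0\prec M\preceq\mathrm{Id}$ and $\operatorname{tr}M^{-1}\le\tau$. For each integer $s\ge1$, there is a polynomial $f$ of degree at most $3\sqrt{\tau s}$ with $f(0)=1$ and $\|f(M)\|\le e^{-s}$.*

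*Proof.* If $s\ge\tau$, the dimension of $M$ is at most $\tau\le\sqrt{\tau s}$, and its normalized characteristic polynomial works.

Otherwise put $t=s/\tau$. Let $x_1,\dots,x_j$ be the eigenvalues below $t$, so that $j<s$. For $x\ge t$, the arithmetic–geometric mean inequality gives

$$
\prod_{i\le j}|1-x/x_i|\le(x\tau/j)^j=(x/t)^j(s/j)^j\le(x/t)^se^{s/e}.
$$

The final bound also holds when $j=0$. Set $a=\lceil2/\sqrt t\rceil$ and

$$
h(x)=\frac{1-T_a(1-2x)}{2a^2x}.
$$

This is a polynomial of degree $a-1$, with $h(0)=1$ and $|h(x)|\le t/(4x)$ on $(0,1]$.

Take $f=h^s\prod_{i\le j}(1-x/x_i)$. It vanishes at the small eigenvalues, and $|f|\le4^{-s}e^{s/e}\le e^{-s}$ on $[t,1]$. Its degree is at most $2s/\sqrt t+s\le3\sqrt{\tau s}$. ∎

Let $\beta$ be a sufficiently small absolute multiple of $\alpha$. Chebyshev approximation on $[1,\kappa]$ gives $W$ of degree $O(\sqrt\kappa\log(1/\alpha))$ with

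$$
(1-\beta)H^{-1}\preceq W\preceq(1+\beta)H^{-1}.
$$

Every solution of (6) satisfies the identity

$$
\|q\|_H^2+\|w\|_\Sigma^2=\|v\|_{H^{-1}}^2. \tag{11}
$$

Let $(\tilde q,\tilde w)$ solve (6) with $W^{-1}$ in place of $H$. The corresponding identity bounds $\|\tilde q\|_H$ and $\|\tilde w\|_\Sigma$ by $O(\|v\|)$. The difference $(\tilde q-q,\tilde w-w)$ solves (6) with right side $(H-W^{-1})\tilde q$. By (11), its size is $O(\beta)\|v\|$.

Put $\widetilde\Sigma=AWA^\top$. Lemma 3 applies to $\widetilde\Sigma/2$ with $\tau=4e\Gamma$. After $j$ steps, CG minimizes $\|f(\widetilde\Sigma)\tilde w\|_{\widetilde\Sigma}$ over polynomials of degree at most $j$ with $f(0)=1$. After $O(\sqrt{\Gamma\log(1/\beta)})$ steps, therefore,

$$
\|\hat q-\tilde q\|_{W^{-1}}=\|\hat w-\tilde w\|_{\widetilde\Sigma}\le\beta\|\tilde w\|_{\widetilde\Sigma}=O(\beta)\|v\| .
$$

Adding the two errors proves (ii). Accelerated gradient descent, Chebyshev iteration, and CG each store a constant number of vectors. ∎

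### A.6 Proof of Theorem 5

In (i) and (ii), take $\mathbf U=\mathbb R^n$, equality constraints $G(u,\theta)=u-\theta$ at $\theta=0$, and a separable objective $\ell=\sum_i\psi(u_i)$. The KKT point is $u=b$, $\lambda_i=p_i-\psi'(b_i)$. With $h_i=\psi''(b_i)$, direct calculation gives

$$
\|K^{-1}\|\ge|h_i|,\qquad d_\rho e_i=\frac\rho{\rho+h_i}\,de_i. \tag{12}
$$

**Claim (i).** First take $n=1$ and $\psi(u)=hu^2/2$ with $h=R/\sigma-2$. The problem is convex. The event $|p|,|b|\le\sigma$ has probability greater than $1/4$, and on it $|u|+|\lambda|\le R$.

Second, for $\rho_0>0$, take $n=k$. Choose a 1-periodic $C^2$ function $\psi_1$ with $\psi_1''\ge-\rho_0$ everywhere and $\psi_1''\ge k\rho_0/2$ on an interval of length $1/(2k)$. This is possible because these lower bounds have negative mean. Put $\psi(u)=\eta^2\psi_1(u/\eta)$. Since $\psi+\rho_0u^2/2$ is convex, the KKT point is a $\rho_0$-saddle.

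As $\eta\to0$, the fractional parts of $b_i/\eta$ become uniform. The probability that some $h_i\ge k\rho_0/2$ thus has lower limit at least $1-e^{-1/2}$. For small $\eta$,

$$
\|u\|_1+\|\lambda\|_1\le\|\omega\|_1+k\sigma ,
$$

which exceeds $R$ with probability at most $2/19$ by Markov's inequality. Since $1-e^{-1/2}-2/19>1/4$, both required properties hold with probability at least $1/4$.

Finally, $\max\{R/\sigma-2,\ k\rho_0/2\}\ge\chi/10$. Choose the better example and apply (12).

**Claim (ii).** Take $n=1$ and $\psi'(u)=(R/2)\sin(Mu/\sigma)$. The derivative of $Q^-_\varepsilon$ is $\psi'$ plus an affine function of slope $1/\varepsilon-\varepsilon\ge R/(2\sigma)$. Its zeros lie in an interval of length $2\sigma$. The second derivative vanishes at most twice per period, so Rolle's theorem gives

$$
\mathcal N\le2(M/\pi+1)+1\le M+3 .
$$

On the event $|p|,|b|\le\sigma$, the KKT point belongs to $\mathcal S_{\rm all}$, and (12) gives $\|K^{-1}\|\ge\frac{MR}{2\sigma}|\cos(Mb/\sigma)|$. The mean of $|\cos|$ on $[0,M]$ is at least $1/4$, so taking expectations proves the claim.

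**Claim (iii).** Set $\gamma=\sigma\log(m/\delta)$, $t=s^2/N^2\le1/4$, and

$$
t_i=t+(1-t)\sin^2\frac{\pi i}{2N},\qquad c_i=\frac{3\gamma}{t_i}\qquad(0\le i\le N).
$$

Since $t_i\ge t+3i^2/(4N^2)$, comparison with an integral gives

$$
\sum_i\frac1{t_i}\le\frac1t+\frac{2N}{\sqrt t}\le\frac{3N^2}s .
$$

Use variables $x_*$ and $(x_i,z_i)_{0\le i\le N}$, with

$$
\ell=\frac12x_*^2+\frac12\sum_i\big(x_i^2+(z_i+c_i)^2\big),\qquad G_i^\pm=\frac{\pm\sqrt{t_i}\,x_i-z_i}{\sqrt2}.
$$

The point $x=0$, $z_i=2\sqrt2\gamma$ has margin $2\gamma$. The gap in A2 equals

$$
\sum_i(3\sqrt2c_i\gamma+3\gamma^2)\le16\gamma^2\sum_i\frac1{t_i}.
$$

Thus $\Lambda=48\gamma N^2/s$ is admissible, and (5) holds.

Suppose $\|b\|_\infty\le\gamma$, which has probability at least $1-\delta$. Making every constraint active gives $|z_i|\le\sqrt2\gamma$ and $|x_i|/\sqrt{t_i}\le\sqrt2\gamma/t_i$. The corresponding multipliers are

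$$
\lambda_i^\pm=\frac{z_i+c_i\mp x_i/\sqrt{t_i}}{\sqrt2}>0,
$$

so this is the solution. The matrix $A^\top A$ is diagonal, with entry $0$ at $x_*$, entry $t_i$ at $x_i$, and entry $1$ at $z_i$.

Let $v$ equal one on all $x$-coordinates and zero elsewhere. Then $q$ is the unit vector at $x_*$. By (7), every $f$ of degree at most $N$ satisfies

$$
|f(0)|\le T_N\Big(\frac{1+t}{1-t}\Big)\max_i|f(t_i)|\le e^{3s}\max_i|f(t_i)| .
$$

Consequently,

$$
\|f(A^\top A)v-q\|\ge\max\big\{|f(0)-1|,\ \max_i|f(t_i)|\big\}\ge\tfrac12e^{-3s}.
$$

The claim follows because $2\|v\|=2\sqrt{N+2}\le N\le e^s$.

**Claim (iv).** Put $\beta_j=4^{-j}/20$ and $x_{N+1}=0$. Consider

$$
\min_{x,z}\ \tfrac12\|x-\theta\|^2+\tfrac12z^2+2Nz\qquad\text{s.t.}\quad\pm x_j-\tfrac32x_{j+1}-z\le\beta_j\ \ (1\le j\le N),\quad -z\le0 .
$$

The point $(x,z)=(0,2)$ verifies A2 with $\gamma=1$ and $\Lambda=9N$.

The slice $z=0$ is a Klee–Minty cube $\mathcal P$ (Klee and Minty, 1972). Backward induction gives $|x_j|\le\frac85\beta_j$ on $\mathcal P$. Hence $\frac32x_{j+1}+\beta_j\ge\frac25\beta_j>0$, so at most one constraint of each pair is active. The active gradients have triangular form, and LICQ holds.

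Let $x=\Pi_{\mathcal P}(\theta)$, with multipliers $\lambda_j^\pm$. Put $y_j=\lambda_j^+-\lambda_j^-$ and $y_0=0$. Stationarity gives

$$
y_j=\tfrac32|y_{j-1}|+\theta_j-x_j .
$$

Since $\theta_j-x_j\in[-4/3,-2/3]$, induction yields $|y_j|\le4/3$. Thus $(x,0)$ solves the full problem, with multiplier $2N-\sum_j|y_j|>0$ for $-z\le0$. In particular, $\|\lambda\|_1=2N$.

For almost every $\theta$, strict complementarity holds and $D_\theta x$ is the orthogonal projector onto the tangent space of a face of $\mathcal P$. Each $\theta_j$ has density 2, and $x_j$ varies by at most $\frac{16}5\beta_j$. Integrating $\partial x_j/\partial\theta_j$ in $\theta_j$ gives

$$
\mathbb E\operatorname{tr}D_\theta x\le\sum_j\tfrac{32}5\beta_j<\tfrac18 .
$$

With probability at least $7/8$, the face is therefore a vertex and $D_\theta u=0$.

At a vertex, one constraint is active in each pair, say with sign $s_j$. Define $w\in\mathbb R^{N+1}$ to have zero $z$-coordinate, $w_N=1$, and $s_jw_j=\frac32w_{j+1}$ for $j<N$. Then

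$$
\|Aw\|=1,\qquad w_1^2=(9/4)^{N-1},\qquad\|w\|^2\le\tfrac95w_1^2 .
$$

By the Cauchy–Schwarz inequality, the $(1,1)$ entry of $D_\theta u_\rho$ satisfies

$$
e_1^\top(\mathrm{Id}+\rho A^\top A)^{-1}e_1\ge\frac{w_1^2}{\|w\|^2+\rho\|Aw\|^2}\ge\frac13\qquad\text{for }\rho\le(9/4)^{N-1}.\qquad∎
$$
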